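# A short proof of statistical consistency in inverse optimal control for averaged cost per stage linear quadratic regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Ringh proposed a convex estimator for the cost of an "averaged cost per stage" linear quadratic regulator observed in noise, and proved that the resulting control gain is statistically consistent. We give a short, self-contained proof of their theorem. It uses one affine matrix residual, which dominates the gain error and whose squared norm is controlled by the expected objective. The ordinary law of large numbers then gives almost sure convergence. The same residual answers their question about the convergence rate. With $M$ trajectories and finite fourth moments, the rate is $M^{-1/2}$ if the true state cost is positive definite, but it can be $M^{-1/3}$ otherwise.

## 1. Introduction

Inverse Optimal Control (IOC) asks which objective function explains the observed behaviour of an expert. The question goes back to Kalman (1964). Since measurements are noisy, a basic requirement on an IOC estimator is statistical consistency: its error should vanish as more demonstrations are collected.

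Zhang and Ringh (2024) studied this requirement for the "averaged cost per stage" linear quadratic regulator. The cost is in general not identifiable, but their main result, Theorem 3.5, states that a semidefinite program estimates the control gain consistently. Their proof first shows that the closed loop is invertible and that every time step is excited (Lemmas 2.5 and 3.2). It then characterizes the minimizers of the expected objective by a block factorization (Lemma 3.3), applies a uniform law of large numbers (Lemma 3.4), and proves convergence of objective values. It ends with a quadratic lower bound adapted from Zhang and Ringh (2023). Later consistency results for nonlinear systems (Wang, Zhang and Ringh, 2025; Wang, Ringh and Zhang, 2026) assume discounting, compact state spaces and observed controls, so they do not cover this theorem. We know of no other proof of it.

Our argument draws on several known ideas. For a fixed gain, the optimality conditions are affine in the cost and value matrices (Boyd et al., 1994). The discrete-time form used below is the "Kalman constraint" of Palan et al. (2020). These conditions express complementary slackness, as in Yao, Zhang and Zhou (2001) for the forward problem and Pauwels, Henrion and Lasserre (2016) for the inverse one. Bounding a decision error by a suboptimality loss appears in Mohajerin Esfahani et al. (2018), and bounding an objective gap by a moment error appears in Wang, Ringh and Zhang (2026, Lem. 4.2). From the original proof we keep the computation of the expected objective and the comparison of a minimizer with the true parameters.

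In this work, we measure the error of the estimator by the residual of the Kalman constraint. This gives two results.

1. The quadratic lower bound follows in one line from the fact that $0\preceq H\preceq hI$ implies $H^2\preceq hH$, and this bound alone yields the theorem, with almost sure convergence. No Schur complement, description of the optimal set, closed-loop invertibility or uniform law of large numbers is needed.
2. The rate $M^{-1/2}$, which Zhang and Ringh suggested on numerical evidence, holds for positive definite state costs and fails in general.

Section 2 states the model, and Section 3 contains the estimator and the complete consistency proof. Section 4, on which that proof does not depend, treats the rate. Section 5 concludes.

*Notations.* $\mathbb S^n$ and $\mathbb S^n_+$ are the symmetric and the positive semidefinite $n\times n$ matrices, and $\preceq$ is the semidefinite order. Matrices and pairs of matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $z_M=O_p(r_M)$ if $z_M/r_M$ is bounded in probability.

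## 2. Problem formulation

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $\bar Q\in\mathbb S^n_+$. The expert solves the forward problem

$$
\min\ \lim_{T\to\infty}\frac1{2T}\,\mathbb E\sum_{t=1}^T\big(x_t^\top\bar Qx_t+u_t^\top u_t\big)
\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t,\quad x_1=\bar x, \tag{1}
$$

and its state is measured with additive noise $v_t$. The assumptions are those of Zhang and Ringh (2024).

**Assumption 2.1** (Dynamics and cost). The pair $(A,B)$ is controllable, $A$ is the exponential of a real matrix, and $B$ has full column rank. Moreover, $\bar Q=\bar C^\top\bar C$ with $(A,\bar C)$ observable.

**Assumption 2.2** (Noise). The sequences $\{w_t\}$ and $\{v_t\}$ are each i.i.d., with zero mean and finite covariances $\Sigma_w$ and $\Sigma_v$. The two sequences and $\bar x$ are mutually independent.

Independence from $\bar x$ is implicit in the original paper, where $w_t$ and $v_t$ are taken to be independent of $x_t$.

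For $P\in\mathbb S^n_+$, put

$$
G(P)=B^\top PB+I\succeq I,\qquad K(P)=-G(P)^{-1}B^\top PA. \tag{2}
$$

Under Assumption 2.1, the Discrete-time Algebraic Riccati Equation (DARE)

$$
\bar P=\bar Q+A^\top\bar P\big(A+BK(\bar P)\big) \tag{3}
$$

has a unique solution $\bar P\in\mathbb S^n_+$ (Bertsekas, 2005, Prop. 4.4.1). The expert applies the optimal feedback $u_t=\bar Kx_t$, where $\bar K=K(\bar P)$. With $F=A+B\bar K$, the observations $y_t$ are thus generated by

$$
x_{t+1}=Fx_t+w_t,\qquad y_t=x_t+v_t. \tag{4}
$$

**Problem 2.3.** Fix $N\ge2$. Given $A,B,\Sigma_w,\Sigma_v$ and independent copies $(y^i_1,\dots,y^i_N)$, $i=1,\dots,M$, of $(y_1,\dots,y_N)$, estimate $\bar K$.

## 3. IOC algorithm

### 3.1. Construction and empirical approximation

We recall the estimator of Zhang and Ringh. Write $\theta=(Q,P)\in\mathbb S^n\times\mathbb S^n$ and $\bar\theta=(\bar Q,\bar P)$, and define

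$$
H(\theta)=\begin{bmatrix}B^\top PB+I&B^\top PA\\ A^\top PB&A^\top PA+Q-P\end{bmatrix},
$$

$$
\mathscr D(\varphi)=\big\{\theta\in\mathbb S^n_+\times\mathbb S^n_+ : H(\theta)\succeq0,\ \|Q\|\le\varphi,\ \|P\|\le\varphi\big\},
$$

$$
\Psi_M(\theta)=\frac1M\sum_{i=1}^M\Big(y_N^{i\top}Py_N^i-y_1^{i\top}Py_1^i+\sum_{t=1}^{N-1}y_t^{i\top}Qy_t^i\Big)-(N-1)\operatorname{tr}(Q\Sigma_v+P\Sigma_w).
$$

The estimator is any solution $\theta_M=(Q_M,P_M)$ of

$$
\min\ \Psi_M(\theta)\quad\text{s.t.}\quad\theta\in\mathscr D(\varphi). \tag{5}
$$

A solution exists because $\Psi_M$ is linear and $\mathscr D(\varphi)$ is compact and contains $(0,0)$. The gain estimate is $K(P_M)$, which Zhang and Ringh denote by $K(Q_M^\star,P_M^\star)$.

### 3.2. Statistical analysis

**Assumption 3.1** (Persistent excitation). The initial state has finite second moments and a positive definite covariance matrix.

All $x_t$ and $y_t$ then have finite second moments, so $\Psi=\mathbb E\Psi_M$ is well defined. Let $Z=\begin{bmatrix}\bar K\\ I\end{bmatrix}$ and introduce the residual

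$$
\mathcal R(\theta):=H(\theta)Z=\begin{bmatrix}\bar K+B^\top PF\\ Q-P+A^\top PF\end{bmatrix}. \tag{6}
$$

For $P\succeq0$, its upper block equals $G(P)\big(\bar K-K(P)\big)$. Together with (3), this gives $\mathcal R(\bar\theta)=0$.

**Lemma 3.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\varphi\ge\bar\varphi:=\max(\|\bar Q\|,\|\bar P\|)$. Then $\bar\theta\in\mathscr D(\varphi)$, and there is a $\mu>0$ such that*

$$
\Psi(\theta-\bar\theta)\ \ge\ \mu\|\mathcal R(\theta)\|^2\ \ge\ \mu\|K(P)-\bar K\|^2\qquad\text{for all }\theta\in\mathscr D(\varphi).
$$

*Proof.* Write any $z=(u,x)\in\mathbb R^{m+n}$ as $(u-\bar Kx,0)+Zx$. Since $H(\bar\theta)Z=0$,

$$
z^\top H(\bar\theta)z=(u-\bar Kx)^\top G(\bar P)(u-\bar Kx)\ge0, \tag{7}
$$

so $\bar\theta\in\mathscr D(\varphi)$.

Let $X_t=\mathbb E[x_tx_t^\top]$ and $S=\sum_{t=1}^{N-1}X_t$. By (4), $\mathbb E[y_ty_t^\top]=X_t+\Sigma_v$ and $X_{t+1}=FX_tF^\top+\Sigma_w$. Summing the latter gives $X_N-X_1=FSF^\top-S+(N-1)\Sigma_w$, and hence $\Psi(\theta)=\operatorname{tr}[(Q-P+F^\top PF)S]$. By (6),

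$$
Z^\top H(\theta)Z=Q-P+F^\top PF+\bar K^\top\bar K. \tag{8}
$$

This matrix vanishes at $\bar\theta$, so

$$
\Psi(\theta-\bar\theta)=\operatorname{tr}\big(Z^\top H(\theta)ZS\big). \tag{9}
$$

Let $\lambda$ be the smallest eigenvalue of $S$. It is positive because $S\succeq X_1\succ0$. Choose $h>0$ such that $H(\theta)\preceq hI$ on the compact set $\mathscr D(\varphi)$. On that set $H=H(\theta)$ has eigenvalues in $[0,h]$, so $H\succeq H^2/h$. Therefore

$$
\operatorname{tr}(Z^\top HZS)\ \ge\ \lambda\operatorname{tr}(Z^\top HZ)\ \ge\ \frac\lambda h\|HZ\|^2\ \ge\ \frac\lambda h\|K(P)-\bar K\|^2,
$$

where the last step keeps the upper block of $HZ$ and uses $G(P)\succeq I$. Take $\mu=\lambda/h$. ∎

The main theorem now follows directly.

**Theorem 3.3** (Statistical consistency). *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\varphi\ge\bar\varphi$. For any choice of solutions $\theta_M$ of (5), $K(P_M)\to\bar K$ almost surely, and hence in probability, as $M\to\infty$.*

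*Proof.* We have $\Psi_M-\Psi=\langle e_M,\cdot\rangle$, where $e_M$ is the average of $M$ independent copies of $\xi-\mathbb E\xi$, and

$$
\xi=\Big(\sum_{t=1}^{N-1}y_ty_t^\top,\ \ y_Ny_N^\top-y_1y_1^\top\Big).
$$

Since $\bar\theta$ is feasible, $\Psi_M(\theta_M-\bar\theta)\le0$. Feasible points have norm at most $\sqrt2\varphi$, so Lemma 3.2 gives

$$
\mu\|K(P_M)-\bar K\|^2\le\mu\|\mathcal R(\theta_M)\|^2\le\Psi(\theta_M-\bar\theta)\le\langle e_M,\bar\theta-\theta_M\rangle\le3\varphi\|e_M\|. \tag{10}
$$

As $\xi$ is integrable, $e_M\to0$ almost surely by the strong law of large numbers. ∎

This contains Theorem 3.5 of Zhang and Ringh (2024). The bound (10) holds for every sample and for all minimizers at once. Assumption 2.1 was used only to provide a solution $\bar P\succeq0$ of (3), so the invertibility of $A$ and the rank condition on $B$ can be dropped.

## 4. Convergence rate

In this section we keep the assumptions above, take $\varphi>\bar\varphi$, and suppose that $\bar x$, $w_t$ and $v_t$ have finite fourth moments. Then $\mathbb E\|e_M\|^2=O(1/M)$, and (10) bounds the gain error by $O_p(M^{-1/4})$.

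To say more, we use that $\mathcal R$ is affine and has a zero. The pseudoinverse of its linear part therefore gives a constant $\kappa$ such that every $\theta$ admits a $\delta$ with

$$
\mathcal R(\theta+\delta)=0,\qquad\|\delta\|\le\kappa\|\mathcal R(\theta)\|. \tag{11}
$$

The next result covers the case $\bar Q=I$ simulated by Zhang and Ringh. Its proof uses the standard interior-point argument for error bounds (see, e.g., Bauschke, Borwein and Li, 1999).

**Proposition 4.1.** *If $\bar Q\succ0$, then $\|K(P_M)-\bar K\|=O_p(M^{-1/2})$.*

*Proof.* Let $\mathscr C$ be the convex set of pairs in $\mathbb S^n_+\times\mathbb S^n_+$ with both norms at most $\varphi$. Since (8) vanishes at $\bar\theta$, we have $\bar P\succeq\bar Q\succ0$. Thus $\mathscr C$ contains a closed ball of some radius $r>0$ about $\bar\theta$.

Take $\delta$ from (11) for $\theta=\theta_M$. If $\delta=0$, the gain error is zero. Otherwise put $\tau=\|\delta\|/(r+\|\delta\|)$ and

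$$
\tilde\theta=(1-\tau)(\theta_M+\delta)+\tau\bar\theta=(1-\tau)\theta_M+\tau\big(\bar\theta+r\delta/\|\delta\|\big).
$$

The first expression shows that $\mathcal R(\tilde\theta)=0$. The second shows that $\tilde\theta\in\mathscr C$ and

$$
\|\tilde\theta-\theta_M\|\le3\varphi\tau\le3\varphi\kappa\|\mathcal R(\theta_M)\|/r.
$$

The argument for (7) shows that $\tilde\theta$ is feasible, and (9) gives $\Psi(\tilde\theta)=\Psi(\bar\theta)$. We may therefore replace $\bar\theta$ by $\tilde\theta$ in (10), which yields $\mu\|\mathcal R(\theta_M)\|^2\le\|e_M\|\,\|\tilde\theta-\theta_M\|$. Hence

$$
\|K(P_M)-\bar K\|\le\|\mathcal R(\theta_M)\|\le\frac{3\varphi\kappa}{\mu r}\|e_M\|.\qquad∎
$$

For singular $\bar Q$ this rate can fail. The cause is a square-root error bound of the kind that Sturm (2000) studied for degenerate matrix inequalities.

**Example 4.2.** Let $N=2$, let $\bar x,w_t,v_t$ be standard normal, and take

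$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix}=e^{\pi A/2},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\bar Q=\frac54\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$

All the assumptions hold. We show that the gain error has exact order $M^{-1/3}$ in probability. Below, $c$ and $C$ denote positive constants, independent of $M$, which may change from line to line.

*A curve of nearly optimal points.* For $s\in\mathbb R$, let $a=1+1/(4+s^2)$ and

$$
Q^s=\begin{bmatrix}a+s&a\\a&a-s+s^2\end{bmatrix},\qquad P^s=\begin{bmatrix}2+s&1\\1&3+s^2\end{bmatrix}.
$$

Then $K(P^s)=[\,3+s^2,\ -1\,]/(4+s^2)$, and substitution shows that $\theta^s=(Q^s,P^s)$ solves the DARE. In particular $\theta^0=\bar\theta$, $\bar K=[\,3/4,\ -1/4\,]$ and $\det F=1/4$.

As in (7), the quadratic form of $H(\theta^s)$ is $(4+s^2)(u-K(P^s)x)^2$. Also $\det Q^s=s^2(a-1+s)$, so $\theta^s$ is feasible for small $|s|$. Since $K(P^s)-\bar K=O(s^2)$, the formulas above and (9) give

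$$
\Psi(\theta^s-\bar\theta)=O(s^4),\qquad\theta^s=\bar\theta+sD+O(s^2), \tag{12}
$$

where $D=\big(\operatorname{diag}(1,-1),\operatorname{diag}(1,0)\big)$.

*Upper bound.* Since $F$ is invertible, the kernel of the linear part of $\mathcal R$ consists of the pairs with $B^\top P=0$ and $Q=P-A^\top PA$. These are the multiples of $D$. By (11), each $\theta\in\mathscr D(\varphi)$ therefore equals $\bar\theta+sD-\delta$ for some $s$, with $\|\delta\|\le\kappa\|\mathcal R(\theta)\|$. Here $s$ and $\delta$ are bounded, so $0\le\det Q\le-s^2+C\|\delta\|$. Thus

$$
\|\theta-\bar\theta\|^2\le C\|\mathcal R(\theta)\|\quad\text{on }\mathscr D(\varphi). \tag{13}
$$

Now (10) gives $\|\mathcal R(\theta_M)\|^2\le C\|e_M\|\,\|\mathcal R(\theta_M)\|^{1/2}$, so the gain error is $O_p(M^{-1/3})$.

*Lower bound.* The variable $\langle\xi,D\rangle=(y_2)_1^2-(y_1)_2^2$ has positive variance. By the central limit theorem, the event

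$$
|\langle e_M,D\rangle|\ge L^{-1}M^{-1/2},\qquad\|e_M\|\le LM^{-1/2}
$$

has probability as close to one as desired, provided that $L$ and then $M$ are large. Fix $L$ and work on this event, letting the constants depend on $L$.

Take $s=\pm bM^{-1/6}$ with sign opposite to that of $\langle e_M,D\rangle$. For a small fixed $b>0$ and large $M$, optimality and (12) give

$$
\Psi_M(\theta_M-\bar\theta)\le\Psi_M(\theta^s-\bar\theta)\le(Cb^4-b/L)M^{-2/3}+Cb^2M^{-5/6}\le-cM^{-2/3}.
$$

By Lemma 3.2, the left side is at least $-\|e_M\|\,\|\theta_M-\bar\theta\|$. Hence $\|\theta_M-\bar\theta\|\ge cM^{-1/6}$, and (13) gives $\|\mathcal R(\theta_M)\|\ge cM^{-1/3}$.

Finally, let $U$ be the upper block of $\mathcal R(\theta_M)$ and let $W=Z^\top H(\theta_M)Z\succeq0$. The lower block is $W-\bar K^\top U$. By (9) and (10), $\|W\|\le\operatorname{tr}W\le CM^{-1/2}$, so $\|U\|\ge cM^{-1/3}$ for large $M$. Since $G(P_M)\le1+\varphi$, we conclude that $\|K(P_M)-\bar K\|\ge cM^{-1/3}$. ∎

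## 5. Conclusions

The consistency of the Zhang–Ringh estimator reduces to the chain of inequalities (10) and the law of large numbers. Because the residual in that chain is affine, it also gives the rate $M^{-1/2}$ for positive definite state costs, and Example 4.2 shows that this hypothesis cannot simply be removed. We have not determined the worst possible rate in a given dimension, or whether the exponent $1/4$ obtained from (10) is the best one valid in all dimensions.
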